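# A Sharp Noise Threshold for Stochastic Interpolants with Planar Level-Set Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing well-posedness theorems for conditional stochastic interpolants in Hilbert spaces assume that the data lie in the Cameron–Martin space of the noise. We determine how far this assumption can be relaxed for a standard class of piecewise constant data. The prior is the indicator of the positive set of a Matérn field of smoothness $\kappa\ge1$ on the two-dimensional torus, and the likelihood is bounded. For noise with Cameron–Martin space $H^r$, the assumption holds only when $r<\frac12$. For a class of schedules containing the usual Brownian-bridge schedule, we prove that the true threshold is
$$r_*=\frac12+\frac1{2\kappa}.$$
For $r<r_*$, the conditional bridge SDE has a strong solution with the correct marginals, unique among solutions whose marginals are dominated by the correct ones. For $r>r_*$, no strong solution has the correct marginals, uniqueness in law fails, and one drift has zero training loss for all likelihoods simultaneously. This failure occurs for every Matérn or RBF noise on $L^2$ and, if $\kappa>1$, for every trace-class noise on $L^2$. In dimension $d$, the threshold is $\frac12+\frac{d-1}{2\kappa}$ provided $\kappa\ge d-1$. The case $r=r_*$ is left open.

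# Chapter 1. Introduction

## 1.1 Motivation and Overview

Yu (2025) constructs stochastic interpolants in a Hilbert space, together with a conditional bridge SDE (CB-SDE) intended to sample Bayesian posteriors. The well-posedness theory there, and in the later paper of Yu et al. (2026), places the target data in the Cameron–Martin space $H_C$ of the noise. Relaxing the assumptions is proposed as further work.

One of the motivating applications is Darcy flow. In the standard benchmark, the permeability takes two values, according to the sign of a Gaussian field (Li et al., 2021). Such a function jumps across a random interface, so it lies outside $H_C$ for every Matérn or RBF noise on $L^2$. We ask whether the bridge actually fails for these data, and how rough the noise must be for it to work.

The answer reflects a competition between two quantities. Suppose $H_C=H^r$. At frequency $N$, an interface has squared Cameron–Martin norm of order $N^{2r-1}$. Describing an interface of smoothness $\kappa$ in dimension $d$ to precision $1/N$ takes roughly $N^{(d-1)/\kappa}$ bits. The two balance at
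$$r_*:=\frac12+\frac{d-1}{2\kappa}.\tag{1.1}$$
We show that this heuristic gives the correct threshold whenever $\kappa\ge d-1$.

| Noise | Data in $H_C$? | Conditional bridge |
|---|---|---|
| $r<\frac12$ | yes | well posed |
| $\frac12\le r<r_*$ | no | well posed |
| $r>r_*$ | no | ill posed |

## 1.2 Contributions

We work with periodic Matérn level-set priors of smoothness $\kappa\ge1$, bounded likelihoods, and the schedules of Hypothesis 1.

1. We prove an obstruction for arbitrary Gaussian noise, stationary or not, whose samples lie in $H^{r-d/2}$ for some $r>r_*$. The exact drift can then be chosen independently of the likelihood, and no strong solution has the correct marginals (Theorem 9).

2. We prove existence of a strong solution with the correct marginals when $H^r\subset H_C$ for some $r<\min\{1,r_*\}$. It is unique among solutions with dominated marginals (Theorem 7). This matches the obstruction when $\kappa\ge d-1$, and hence for every $\kappa\ge1$ in the plane.

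3. We locate the obstruction at finite resolution. Suppose $\kappa\ge d-1$, $H_C=H^r$ with $r>r_*$, and only frequencies up to $N$ are retained. Under the Brownian-bridge schedule, the optimal denoising error falls from the full target variance to zero at time $N^{-2(r-r_*)+o(1)}$ (Theorem 10).

## 1.3 Outline

**Chapter 2** introduces the bridge and the prior, and reviews related work.

**Chapter 3** states the results, sketches their proofs and draws consequences for the choice of noise.

**Appendix A** contains the complete proofs.

# Chapter 2. Background and Preliminaries

## 2.1 Mathematical Preliminaries

**Function spaces.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $H^s$ denote its Sobolev spaces. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ pairing and norm. The projection onto Fourier frequencies $|k|\le N$ is $P_N$, and $P_N^\perp=I-P_N$. The notation $A\lesssim B$ means $A\le cB$, with $c$ depending only on fixed parameters.

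**Gaussian noise.** The ambient space is $H=H^{-s_0}$ for some $s_0\ge0$. The noise has law $\nu=\mathrm N(0,C)$, where $C$ is positive-definite and trace class on $H$. Its Cameron–Martin space $H_C=C^{1/2}H$ has norm $|\cdot|_C$.

Matérn noise with Fourier variances comparable to $(1+|k|^2)^{-r}$ has $H_C=H^r$. It lives in $H^{-s_0}$ exactly when $s_0>\frac d2-r$. Whenever $H_C=H^r$, noise samples lie in $H^{r'-d/2}$ for every $r'<r$.

**Level-set priors.** Fix $\kappa\ge1$ and $\tau>0$. Let $g$ be the centred stationary Gaussian field with
$$\hat g_0=0,\qquad \mathbb E|\hat g_k|^2=(\tau^2+4\pi^2|k|^2)^{-\kappa-d/2}\quad(k\ne0).$$
The prior $\pi$ is the law of $\mathbf 1\{g>0\}$. Priors of this type underlie the Bayesian level-set method (Iglesias et al., 2016). The choice $d=2$, $\kappa=1$, $\tau=3$ is the periodic analogue of the Darcy benchmark, with its two values normalised to $0$ and $1$.

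For non-integer $\vartheta\in(0,\kappa)$, the Hölder norm $L_\vartheta=\|g\|_{C^\vartheta}$ has Gaussian tails, by the theorems of Kolmogorov and Fernique. Since $\int g=0$, samples from $\pi$ are almost surely non-constant.

Moreover, $\pi$ has no atoms. By stationarity, an atom would have only finitely many distinct translates, and would therefore be constant.

## 2.2 The Conditional Bridge

Fix a source value $x_0\in H$, and write $\mu$ for the conditional law of the target given $x_0$. For independent $\xi\sim\mu$ and $z\sim\nu$, the interpolant is
$$x_t=\alpha(t)x_0+\beta(t)\xi+\gamma(t)z .$$
Here $\alpha,\beta\in C^1[0,1]$ and $\gamma\in C[0,1]\cap C^1(0,1)$ are non-negative. They satisfy $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=\gamma(0)=\gamma(1)=0$, with $\gamma>0$ on $(0,1)$.

Put $a=\beta/\gamma$, and let $m(t,y)$ be a jointly Borel version of $\mathbb E[\xi\mid a(t)\xi+z=y]$. With $y=(x-\alpha x_0)/\gamma$, the path velocity and denoiser of Yu (2025) are
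$$\varphi(t,x)=\dot\alpha x_0+\dot\beta\, m(t,y),\qquad \eta(t,x)=y-a\,m(t,y).\tag{2.1}$$
They are trained by least-squares regression on $\dot\alpha x_0+\dot\beta\xi$ and $z$, respectively. For a $C$-Wiener process $W$, the CB-SDE is
$$\mathrm dX_t=\Big[\varphi(t,X_t)+\Big(\dot\gamma-\frac\varepsilon\gamma\Big)\eta(t,X_t)\Big]\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dW_t,\qquad X_0=x_0.\tag{2.2}$$

## 2.3 Challenges in Extending the Theory to Interfaces

**No Cameron–Martin support.** Samples from $\pi$ belong to $H^r$ exactly when $r<\frac12$; this follows from (A.7) and (A.10) below. If $H_C=H^r$ with $r\ge\frac12$, each individual sample therefore shifts $\nu$ to a singular measure. Any absolute continuity must come from averaging over the interface.

**No Gaussian reference measure.** A line in $H$ contains at most two indicator functions. Disintegrating along a Cameron–Martin direction shows that $\pi$ is singular with respect to every non-degenerate Gaussian measure.

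**Dependence on the version of the drift.** The function $m(t,\cdot)$ is determined only almost everywhere. We formulate every result so that it holds for all versions.

## 2.4 Related Works

**Generative models in function space.** Yu (2025, Propositions 6–7 and Theorems 8–9) and Yu et al. (2026) treat targets in $H_C$ that are bounded or strongly log-concave relative to a Gaussian. Their uniqueness theorem also assumes independent coordinates. Cameron–Martin support is likewise used by Lim et al. (2023) and Yao et al. (2025). Pidstrigach et al. (2024) and Pieper-Sethmacher and Paulin (2026) also treat targets with a density relative to a Gaussian. By Section 2.3, these results do not cover our targets when $r\ge\frac12$.

Chen and Vanden-Eijnden (2025) propose that the noise should be at least as rough as the data in terms of spectral decay. They prove well-posedness of the sampling ODE for Gaussian targets and for bounded Cameron–Martin support. Our results show that spectral comparison does not suffice for the CB-SDE.

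**Detection and recovery.** Lev et al. (2015) study detection and exact recovery of infinite signals in noise. The fact that random shifts outside $H_C$ can preserve absolute continuity is central to Shamov (2016).

**Methods.** We use the classical second-moment method, and Gaussian local nondeterminism in the form developed by Berman (1973) and Pitt (1978). Our passage from a two-point Lipschitz estimate to uniqueness follows the idea of Crippa and De Lellis (2008). The obstruction draws on four further ideas:

- polynomial coding of smooth boundaries (Dudley, 1974);
- entropy bounds for selection bias (Russo and Zou, 2016);
- rigidity of integer-valued functions (Brezis, 2002);
- comparison of two posterior samples, used for example by Garban and Sepúlveda (2020).

To our knowledge, the threshold (1.1) for level-set priors is new.

# Chapter 3. Construction and Well-Posedness

## 3.1 Framework

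**Hypothesis 1.** We have $\varepsilon>0$. The ratio $a=\beta/\gamma$ is positive and non-decreasing on $(0,1)$, and
$$\int_0^1\Big(|\dot\gamma|+\frac1\gamma\Big)\mathrm dt<\infty,\qquad\int_0^{1/2}\frac{\beta}{\gamma^3}\,\mathrm dt<\infty,\qquad\int_0^{1/2}\frac{\mathrm dt}{\gamma^2}=\infty .$$

This includes the *Brownian-bridge schedule* $\alpha=1-t$, $\beta=t$, $\gamma=\sqrt{bt(1-t)}$ for all $b,\varepsilon>0$.

**Hypothesis 2.** The target satisfies $\mu\le M\pi$ for some finite $M$.

This covers unconditional generation. It also covers every posterior obtained from finitely many measurements with non-degenerate Gaussian errors, whatever the measurable forward map.

**Definition 3.** A *solution* of (2.2) is a continuous adapted process on $[0,1]$, defined on a space with a normal filtration, whose drift is almost surely integrable and which satisfies the integral equation. It is

1. *strong* if it is adapted to the augmented filtration of $W$;
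2. *exact* if $\operatorname{Law}(X_t)=\operatorname{Law}(x_t)$ for every $t$;
3. *admissible* if $\operatorname{Law}(X_t)\le M'\operatorname{Law}(x_t)$ for some finite $M'$ and every $t\in(0,1)$.

The class of admissible solutions does not depend on the version of $m$. To describe it, put
$$\lambda=\frac{\varepsilon}{\gamma^2},\qquad w=\dot a+\lambda a,\qquad e(u,t)=\exp\Big(-\int_u^t\lambda\Big),\qquad O_t=\int_0^te(u,t)\sqrt{2\lambda(u)}\,\mathrm dW_u .$$
Let $\nu_t$ be the law of $a(t)\xi+z$.

**Lemma 4.** *Suppose Hypothesis 1 holds and $\mu$ has bounded support in $H$. Then $O_t\sim\nu$ and $\int_0^te(u,t)w(u)\,\mathrm du=a(t)$. The substitution $X_t=\alpha x_0+\gamma Z_t$ identifies admissible solutions with continuous adapted processes $Z$ on $(0,1)$ such that $\operatorname{Law}(Z_t)\le M'\nu_t$ for some finite $M'$, and*
$$Z_t=O_t+\int_0^te(u,t)\,w(u)\,m(u,Z_u)\,\mathrm du.\tag{3.1}$$

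*Proof.* See Section A.1. ∎

## 3.2 Existence and Uniqueness below the Threshold

We first show that averaging over the interface restores absolute continuity. For independent $\xi\sim\mu$ and $z\sim\nu$, define
$$\mathcal D(s)=\mathrm{KL}\big(\operatorname{Law}(\sqrt s\,\xi+z)\,\big\|\,\nu\big).$$

**Proposition 5.** *Suppose Hypothesis 2 holds and $H^r\subset H_C$ for some $r<\min\{1,r_*\}$. Then $\mathcal D(s)<\infty$ for every $s>0$.*

*Proof (sketch).* The $H^r$ inner product of two independent samples is large only when their interfaces run close together. Local nondeterminism makes this unlikely enough to give all exponential moments, after a truncation whose cost we control. Sections A.2 and A.3 give the full argument. ∎

Finite entropy replaces the Lipschitz and independence assumptions in the earlier theory.

**Proposition 6.** *Suppose Hypothesis 1 holds, $\mu$ has bounded support in $H$, and $\mathcal D(s)<\infty$ for all $s$. Then (2.2) has a strong exact solution. Every admissible solution driven by the same Wiener process coincides with it.*

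*Proof (sketch).* The difference between two posterior means is controlled by the posterior second moments at the two observations. Entropy bounds these moments in expectation, uniformly over Galerkin projections. Grönwall's inequality then shows that the Galerkin solutions converge, and that every admissible solution equals their limit. See Section A.4. ∎

Together, these propositions give the positive result.

**Theorem 7.** *Suppose Hypotheses 1 and 2 hold, and $H^r\subset H_C$ for some $r<\min\{1,r_*\}$. Then the CB-SDE has a strong exact solution on $[0,1]$, and this solution is pathwise unique among admissible solutions. In particular, $X_1\sim\mu$.*

When $\kappa\ge d-1$ we have $r_*\le1$, so the condition is simply $r<r_*$.

## 3.3 Failure above the Threshold

The key estimate constructs test functions that detect an interface but correlate only weakly with the noise. It must hold under arbitrary dependence between the two, because the state of the SDE depends on its driving noise.

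**Proposition 8.** *Suppose $\nu(H^{r-d/2})=1$ for some $r>r_*$, and fix $\iota>0$. There are bounded Borel maps $T_N$ from $L^2$ to real trigonometric polynomials with frequencies $|k|\le N^{1+\iota}$ that have the following property.*

*Let $\xi,\xi',\zeta$ have any joint distribution whose marginals are bounded by $M\pi$, $M\pi$ and $M\nu$. Put $F=\xi-\xi'$. Then*
$$\mathbb E|\langle\zeta,T_N(\xi)\rangle|\lesssim N^{-1-(r-r_*)+\iota},\tag{3.2}$$
$$\mathbb E\big\|F-\textstyle\int F\big\|^2\lesssim N\,\big|\mathbb E\langle F,T_N(\xi)-T_N(\xi')\rangle\big|+o(1).\tag{3.3}$$
*For fixed $M$, both bounds are uniform over the joint distribution.*

*Proof (sketch).* We encode the interface by local Taylor polynomials, and use the high frequencies of the resulting approximation as a test function. The entropy of the code limits its correlation with the noise. Inequality (3.3) holds because an integer-valued function with little high-frequency energy is nearly constant. See Section A.5. ∎

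**Theorem 9.** *Suppose Hypotheses 1 and 2 hold, and $\nu(H^{r-d/2})=1$ for some $r>r_*$.*

1. *There is a Borel map $\Psi$, not depending on $\mu$, such that $\Psi(t,a(t)\xi+z)=\xi$ almost surely for each $t\in(0,1)$. Taking $m=\Psi$ in (2.1) gives zero velocity and denoiser loss simultaneously for all targets satisfying Hypothesis 2.*

2. *The admissible solutions are precisely the processes*
$$X_t=\alpha(t)x_0+\beta(t)\psi+\gamma(t)O_t,\tag{3.4}$$
*extended continuously to $[0,1]$, where $\psi$ is measurable at time zero and has law bounded by a multiple of $\mu$. The output $X_1=\psi$ is independent of $W$. No admissible solution is strong.*

3. *For every version of the drift and $\mu$-almost every deterministic $\psi$, formula (3.4) defines a strong solution. Hence pathwise uniqueness and uniqueness in law both fail.*

*Proof (sketch).* Proposition 8 implies that two distinct level-set samples cannot differ by a linear combination of noise variables. Applied to two posterior samples, this gives exact recovery. Applied at two times along a solution, it shows that the recovered sample never changes. See Section A.6. ∎

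Part 1 is an obstruction for any sampler that accesses the target only through $\varphi$ and $\eta$. The same exact pair serves any two targets $\mu,\mu'$ satisfying Hypothesis 2. Given that pair and $x_0$, the sampler has Wasserstein error at least $\frac12\mathcal W_2(\mu,\mu')$ for one of them.

## 3.4 Finite Resolution

After discretisation, the sample is selected during a short initial time interval. To measure its length, define
$$\operatorname{mmse}_N(a)=\mathbb E\big\|\xi-\mathbb E[\xi\mid P_N(a\xi+z)]\big\|^2 .$$

**Theorem 10.** *Suppose Hypothesis 2 holds, $\kappa\ge d-1$, and $H_C=H^r$ with $r>r_*$. Then*
$$\lim_{N\to\infty}\operatorname{mmse}_N(N^{-p})=\begin{cases}0,&0\le p<r-r_*,\\ \mathbb E\|\xi-\mathbb E\xi\|^2,&p>r-r_*.\end{cases}$$

*Proof (sketch).* The first case follows from Proposition 8. In the second, the observation can be simulated from one with subcritical noise and vanishing signal strength. See Section A.7. ∎

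For the Brownian-bridge schedule, $a(t)^2\sim t/b$ near zero. The transition therefore occurs at $t=N^{-2(r-r_*)+o(1)}$.

## 3.5 Design Principles and Limitations

Since $r_*\le d/2$, Theorem 9 applies whenever the noise has any positive Sobolev regularity. This includes all Matérn and RBF noises on $L^2$. By (A.7), it also includes noise with the same power spectrum as the prior. If $\kappa>1$, then $r_*<d/2$, and the theorem applies to every trace-class covariance on $L^2$.

Theorem 7 supplies a remedy: take $H$ to be a negative Sobolev space and use rougher noise. For the periodic Darcy prior, any $r<1$ works, whereas Cameron–Martin support requires $r<\frac12$. In the plane, smoother interfaces require rougher noise, because they are easier to identify.

We do not settle $r=r_*$. For $d\ge3$ and $\kappa<d-1$, the range $1\le r\le r_*$ also remains open. Finally, Hypothesis 2 excludes noiseless observations that determine the target, so Theorem 9 makes no claim about that deterministic setting.

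# Appendix A. Mathematical Proofs

## A.1 Proof of Lemma 4

Near zero, $\lambda a$ is integrable and $\lambda$ is not. Since $a$ is monotone, $a(0+)=0$. Thus $w\ge0$ is integrable near zero, and $e(u,t)\to0$ as $u\downarrow0$. The first two claims follow from
$$\partial_u\big[e(u,t)^2\big]=2\lambda(u)e(u,t)^2,\qquad \partial_u\big[e(u,t)a(u)\big]=e(u,t)w(u).$$

On $(0,1)$, the product rule transforms (2.2) into
$$\mathrm dZ_t=\big(-\lambda Z_t+w\,m(t,Z_t)\big)\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t .$$
Apply variation of constants from a time $v>0$. For an admissible solution, $\mathbb E\|Z_v\|_H$ stays bounded as $v\downarrow0$, so the initial term vanishes in the limit. This gives (3.1).

Conversely, (3.1) gives (2.2) on $(0,1)$. The denoiser is a conditional expectation of $z$. Domination of the marginals therefore bounds the expected norm of the drift by a multiple of $1+|\dot\gamma|+1/\gamma$, which is integrable. Hence $X$ extends continuously to $[0,1]$. Domination also gives $X_t\to x_0$ in $L^1$ as $t\downarrow0$. ∎

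## A.2 Estimates for the Prior

Throughout this section, $\xi=\mathbf 1\{g>0\}$ and $D_h\xi=\xi(\cdot+h)-\xi$.

**Lemma 11.** *For $y_1,\dots,y_n\in\mathbb T^d$, put $d_1=1$ and $d_i=\operatorname{dist}(y_i,\{y_1,\dots,y_{i-1}\})$ for $i\ge2$. There is a constant $c$, independent of $n$, such that for all $u>0$,*
$$\mathbb P\big(|g(y_i)|\le u\text{ for all }i\big)\le\prod_{i=1}^n\min\{1,c\,u\,d_i^{-\kappa}\}.\tag{A.1}$$

*Proof.* Choose a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$ and $\int\chi=0$. If $d_i>0$, put $\rho=\min\{d_i,\frac14\}$ and $v=\chi((\cdot-y_i)/\rho)$.

The function $v$ equals one at $y_i$ and vanishes at the preceding points. Its norm in the Cameron–Martin space of $g$ is $O(\rho^{-\kappa})$. For any coefficients $c_j$, Cauchy–Schwarz therefore gives
$$1\lesssim\rho^{-\kappa}\Big\|g(y_i)-\sum_{j<i}c_jg(y_j)\Big\|_{L^2(\mathbb P)}.$$
So the conditional variance of $g(y_i)$ given the preceding values is at least a constant times $d_i^{2\kappa}$. Successive conditioning proves (A.1). ∎

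**Lemma 12.** *Let $0<\ell=|h|\le\frac14$, and let $S(x,h)$ count the integers $0\le i<1/(4\ell)$ for which $D_h\xi(x+ih)\ne0$. For every $\delta>0$ and finite $p\ge1$,*
$$\|S(x,h)\|_{L^p(\mathbb P)}\lesssim\ell^{-\delta},$$
*uniformly in $x$ and $h$.*

*Proof.* Since $S\le1/\ell$, we may assume $\ell$ is small and discard events of probability $O(\ell^p)$. Put $G(u)=g(x+uh/\ell)$ for $0\le u\le\frac12$. Along this segment, torus distance equals Euclidean distance. Almost surely, each counted interval $(i\ell,(i+1)\ell)$ contains a zero of $G$. Mark one in each.

**Case $\kappa=1$.** Take $p$ to be an integer and $0<\iota<\min\{\delta,1\}/2$. We may restrict to $\{L_{1-\iota}\le\ell^{-\iota}\}$. Each counted index then satisfies $|G(i\ell)|\le\ell^{1-2\iota}$. Expand $S^p$, apply (A.1), and sum over the indices in reverse order. Each sum is $O(\ell^{-2\iota}\log(1/\ell))$, which proves the claim.

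**Case $\kappa>1$.** Fix integers $v,J,n$ with
$$v(\kappa-1)\ge4,\qquad J>(v+1)/\delta,\qquad n\ge J(p+1).$$
Put $B=\lceil\ell^{-1/J}\rceil$, and repeatedly divide $[0,\frac12)$ into $B$ equal parts. Call an interval *heavy* if it contains at least $\lceil\kappa\rceil B^v$ marked zeros. An interval of generation $J$ contains at most two marked zeros, so heavy intervals have generation below $J$.

Suppose no interval has $2n$ heavy children. Then there are at most $J(2n)^J$ heavy intervals. If the root is heavy, every marked zero lies in a non-heavy child of a heavy interval. Whether or not the root is heavy, it follows that $S\lesssim B^{v+1}\lesssim\ell^{-\delta}$.

Otherwise, some interval has $n$ heavy children of common length $\rho$, pairwise separated by at least $\rho$. Each has a descendant of length $\rho B^{-v}$ containing $\lceil\kappa\rceil$ zeros. Choose a non-integer $\vartheta\in(\kappa-\frac1{J+v},\kappa)$. We may restrict to $\{L_\vartheta\le B\}$.

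By Rolle's theorem, each derivative of $G$ of order at most $\lfloor\vartheta\rfloor$ has a zero in each of these descendants. At their left endpoints $u_i$, we obtain
$$|G(u_i)|\lesssim B(\rho B^{-v})^\vartheta\lesssim\rho^\kappa B^{2-v\kappa},$$
where we used $\rho B^{-v}\ge\frac12B^{-J-v}$. There are $O(B^{J+n(v+1)})$ choices of the descendants. By (A.1), the probability of this alternative is at most a constant times
$$B^{J+n(v+1)+n(2-v\kappa)}\le B^{J-n}\le\ell^p.\qquad∎$$

For $j\ge2$, put $\ell_j=2^{-j}$. Let $\sigma_j$ be the measure whose density at $x$ is the average of $|D_h\xi(x)|$ over $\ell_j/2<|h|\le\ell_j$.

**Lemma 13.** *For every $\delta\in(0,1)$, the following random variable has moments of all orders:*
$$K=1+L_{1-\delta}+\sup_{j\ge2}\ \sup_{x\in\mathbb T^d,\,\rho>0}\frac{\sigma_j(B(x,\rho))}{\ell_j^{1-\delta}\rho^{d-1}}.$$

*Proof.* A ball of radius $\rho\le\frac18$ is covered by the translates $Y+ih$, $0\le i<1/(4|h|)$, of a cylinder $Y$ with axis $h$, radius $\rho$ and height $|h|$. The integral of $|D_h\xi|$ over the ball is at most $\int_YS(y,h)\,\mathrm dy$. Lemma 12 and Minkowski's inequality give
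$$\|\sigma_j(B(x,\rho))\|_{L^p(\mathbb P)}\lesssim\ell_j^{1-\delta/2}\rho^{d-1}.$$

For $\rho\le\ell_j$, use the deterministic bound $\sigma_j(B(x,\rho))\lesssim\ell_j\rho^{d-1}$. Every larger ball is covered by boundedly many balls of no greater radius from a fixed family of $O(\ell_j^{-d})$ balls with dyadic radii in $[\ell_j/2,\frac18]$. The inner supremum therefore has $L^p$ norm $O(\ell_j^{\delta/2-d/p})$. This is summable in $j$ when $p>2d/\delta$. ∎

## A.3 Proof of Proposition 5

**Step 1: Reduction.** A probability measure bounded by a multiple of a finite-entropy measure has finite entropy. We may therefore take $\mu=\pi$. Increasing $r$ if necessary, assume $\frac12<r<\min\{1,r_*\}$. Equip $H^r$ with the equivalent inner product
$$\langle u,v\rangle_*=\langle u,v\rangle+\int_{|h|\le1/4}\frac{\langle D_hu,D_hv\rangle}{|h|^{d+2r}}\,\mathrm dh .$$
Let $z_*$ be the Gaussian field with this Cameron–Martin inner product.

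By the closed graph theorem, $|u|_C\le c|u|_*$. By duality, the covariance of $z$ dominates that of $z_*/c$. Thus $z$ has the law of $z_*/c$ plus an independent Gaussian. By data processing, it suffices to treat $z=z_*$.

**Step 2: Overlap of two interfaces.** Choose $q$ and $\delta>0$ such that
$$2r-1<q<\min\Big\{1,\frac{d-1}\kappa\Big\},\qquad(1-\delta)(1+q)>2r .$$
Put $\theta=\kappa q/(d-1)<1$.

Suppose a deterministic measure $\sigma$ satisfies $\sigma(B(x,\rho))\le\rho^{d-1}$ for all balls. For a non-empty set $A$ of at most $n$ points, we have $\sigma\{\operatorname{dist}(\cdot,A)<\rho\}\lesssim\min\{1,n\rho^{d-1}\}$. Integration gives
$$\int\operatorname{dist}(x,A)^{-\kappa q}\,\sigma(\mathrm dx)\lesssim n^\theta .$$
Let $g'$ be an independent copy of $g$. Apply (A.1) with $\min\{1,y\}\le y^q$ and integrate over the points in reverse order. This yields
$$\big\|\sigma\{|g'|\le u\}\big\|_{L^n(\mathbb P)}\lesssim u^qn^\theta,\tag{A.2}$$
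with a constant independent of $n$.

Put $\xi'=\mathbf 1\{g'>0\}$ and
$$R(g,g')=1+\int_{|h|\le1/4}\frac{\langle|D_h\xi|,|D_h\xi'|\rangle}{|h|^{d+2r}}\,\mathrm dh .$$
Fix an integer $i\ge1$ and a realisation $g$ with $K(g)\le i$. If $L_{1-\delta}(g')\le i$ and $D_h\xi'(x)\neq0$, then $|g'(x)|\le i|h|^{1-\delta}$. On $\{L_{1-\delta}(g')\le i\}$ we therefore have
$$R\le R_i:=1+c\sum_{j\ge2}\ell_j^{-2r}\,\sigma_j\{|g'|\le i\ell_j^{1-\delta}\}.$$
Applying (A.2) to $\sigma_j/(i\ell_j^{1-\delta})$ gives
$$\|R_i\|_{L^n(\mathbb P_{g'})}\lesssim1+i^2n^\theta\sum_j\ell_j^{(1-\delta)(1+q)-2r}\lesssim i^2n^\theta .$$
Expanding the exponential and using $n!\ge(n/e)^n$, we obtain
$$\mathbb E_{g'}\big[e^{sR(g,g')};\,L_{1-\delta}(g')\le i\big]\le2\exp\big(c(si^2)^{1/(1-\theta)}\big).\tag{A.3}$$

**Step 3: Entropy.** Let $A_i=\{i-1<K\le i\}$ and $p_i=\mathbb P(A_i)$, omitting null events. Let $\xi_N$ be the convolution of $\xi$ with the product Fejér kernel of order $N$.

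This kernel is a probability density. Hence $\langle\xi_N,\xi'_N\rangle_*$ is bounded by an average of $R(g,g'(\cdot+y))$ over translations $y$. By Jensen's inequality, stationarity, and translation invariance of the Hölder norm, (A.3) also holds with $\langle\xi_N,\xi'_N\rangle_*$ in place of $R$.

Conditionally on $A_i$, let $f_{i,N}$ be the density of $\sqrt s\,\xi_N+z$ relative to $\nu$. The Cameron–Martin formula gives
$$\int f_{i,N}^2\,\mathrm d\nu=\mathbb E\big[e^{s\langle\xi_N,\xi_N'\rangle_*}\,\big|\,g,g'\in A_i\big]\le\frac2{p_i}\exp\big(c(si^2)^{1/(1-\theta)}\big).$$
Relative entropy is convex, and $\int f\log f\,\mathrm d\nu\le\log\int f^2\,\mathrm d\nu$ for a probability density $f$. Therefore
$$\mathrm{KL}\big(\operatorname{Law}(\sqrt s\,\xi_N+z)\,\|\,\nu\big)\le\sum_ip_i\Big(\log\frac2{p_i}+c(si^2)^{1/(1-\theta)}\Big).$$
The right side is finite by Lemma 13 and does not depend on $N$. Since $\xi_N\to\xi$ in $H$, lower semicontinuity of relative entropy completes the proof. ∎

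## A.4 Proof of Proposition 6

Let $\Pi_n$ project onto the first $n$ eigenvectors of $C$. In this section, its range carries the $H_C$ inner product. Given the observation $\Pi_n(\sqrt s\,\xi+z)$, let $m_n$ and $\Sigma_n$ be the posterior mean and covariance of $\Pi_n\xi$. Put
$$\Gamma_n=\|\Sigma_n+m_n\otimes m_n\|_{\mathrm{op}}.$$
When $s=a(t)^2$, we write these as functions $m_n(t,y)$ and $\Gamma_n(t,y)$, which depend on $y$ only through $\Pi_ny$.

**Step 1: Bounds independent of dimension.** Realise the observations, up to scaling, as $s\Pi_n\xi+B_s$ for a standard Brownian motion $B$. Let $\mathcal D_n(s)$ be their relative entropy with respect to pure noise, so that $\mathcal D_n\uparrow\mathcal D$. For a bounded finite-dimensional signal, the filtering equation and Girsanov's formula give
$$\mathrm dm_n=\Sigma_n\,\mathrm d\widetilde B_s,\qquad\mathcal D_n(s)=\frac12\int_0^s\mathbb E|m_n(u)|_C^2\,\mathrm du,\tag{A.4}$$
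where $\widetilde B$ is the innovation Brownian motion (Liptser and Shiryaev, 2001, Chapters 7–8). Here the current observation is sufficient for the whole observed path.

Since $\mathbb E|m_n(s)|_C^2$ is non-decreasing,
$$\mathbb E|m_n(s)|_C^2\le2\mathcal D(s+1),\qquad\int_s^{s+1}\mathbb E\|\Sigma_n(u)\|_{\mathrm{HS}}^2\,\mathrm du\le2\mathcal D(s+2).$$
The posterior second moment is a martingale, so its norm $\Gamma_n$ is a submartingale. Averaging over $[s,s+1]$ gives
$$\sup_n\sup_{u\le s}\mathbb E\Gamma_n(u)\le\sqrt{2\mathcal D(s+2)}+2\mathcal D(s+2).\tag{A.5}$$

For $n'\ge n$, the tower property gives
$$\mathbb E|m_{n'}-m_n|_C^2=\mathbb E|m_{n'}|_C^2-\mathbb E|m_n|_C^2 .$$
Thus $m_n(t,\cdot)$ converges in $L^2(\nu_t;H_C)$. Coordinatewise martingale convergence identifies the limit as $m(t,\cdot)$. These $L^2$ norms are bounded uniformly in $n$ and $t\le T$, for each $T<1$.

**Step 2: A two-point estimate.** Fix $t$ and observations $y,y'$, and put $\Delta=\Pi_n(y-y')$. Let $A$ be the product of the two posterior laws, and let $A'$ be the same product in reverse order. For a pair $(\xi,\xi')$, write $U=\Pi_n(\xi-\xi')$. Bayes' formula gives
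$$\frac{\mathrm dA}{\mathrm dA'}=e^{a\langle U,\Delta\rangle_C},\qquad m_n(t,y)-m_n(t,y')=\frac12\int U\,\mathrm d(A-A').$$
Since $|e^u-1|\le\frac12|u|(e^u+1)$, every vector $v$ satisfies
$$|\langle m_n(t,y)-m_n(t,y'),v\rangle_C|\le\frac a2\,\mathbb E_A|\langle U,v\rangle_C\langle U,\Delta\rangle_C| .$$
Also $\mathbb E_A\langle U,v\rangle_C^2\le2(\Gamma_n(t,y)+\Gamma_n(t,y'))|v|_C^2$. Cauchy–Schwarz now yields
$$|m_n(t,y)-m_n(t,y')|_C\le a(t)\big(\Gamma_n(t,y)+\Gamma_n(t,y')\big)|\Pi_n(y-y')|_C.\tag{A.6}$$

**Step 3: Galerkin solutions.** For fixed $n$ and $T<1$, the function $m_n$ is bounded and uniformly Lipschitz in $y$ on $(0,T]$. Picard iteration gives a strong solution $Z^n$ of (3.1) with $m_n$ in place of $m$.

We claim that $Z^n_t$ has the law of $a(t)\Pi_n\xi+z$. Take $\xi$ independent of $W$. The process $Y_t=a(t)\Pi_n\xi+O_t$ has drift $-\lambda Y_t+w\Pi_n\xi$. Conditioning on $\Pi_nY_t$ shows that its projected marginals solve the Fokker–Planck equation of the Galerkin SDE.

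On $[v,T]$ with $v>0$, this finite-dimensional equation has Lipschitz drift and non-degenerate additive noise. Its probability solution is unique for a given initial law (Bogachev et al., 2015, Chapter 9). The remaining coordinates are those of $O$, and are independent of the first $n$. The Galerkin solution started from $Y_v$ therefore has the claimed marginals. Finally,
$$|Y_v-Z_v^n|_C\le2a(v)\operatorname{ess\,sup}|\Pi_n\xi|_C\to0\qquad(v\downarrow0),$$
and Grönwall's inequality proves the claim.

**Step 4: Convergence and uniqueness.** Let $(V,m_*)$ be either $(Z^{n'},m_{n'})$ with $n'\ge n$, or an admissible solution of (3.1) together with $m$. Define
$$I_n=\int_0^Tw\,|m_*-m_n|_C(t,V_t)\,\mathrm dt,\qquad J_n=\int_0^Twa\big(\Gamma_n(t,V_t)+\Gamma_n(t,Z_t^n)\big)\mathrm dt .$$
Steps 1 and 3, with domination in the admissible case, show that $\mathbb EI_n\to0$ and $\sup_n\mathbb EJ_n<\infty$. Both statements are uniform in $n'$.

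The difference $V-Z^n$ is almost surely bounded in $H_C$ on $(0,T]$, because $\int_0^Tw|m_*(t,V_t)|_C\,\mathrm dt$ has finite mean. By (A.6) and Grönwall's inequality,
$$\sup_{0<t\le T}|V_t-Z^n_t|_C\le I_ne^{J_n}\longrightarrow0\quad\text{in probability.}$$

Taking $V=Z^{n'}$ gives a continuous limit $Z$, adapted to $W$, with marginals $\nu_t$. The same bounds on $I_n,J_n$ then hold for $(V,m_*)=(Z,m)$. Hence
$$\int_0^Tw\,|m_n(t,Z_t^n)-m(t,Z_t)|_C\,\mathrm dt\le I_n+J_n\sup_{t\le T}|Z_t-Z_t^n|_C\to0$$
in probability, so $Z$ solves (3.1). Taking $V$ to be any admissible solution shows that $V=Z$. Since $T<1$ was arbitrary, Lemma 4 completes the proof. ∎

## A.5 Proof of Proposition 8

In Steps 1–3, $\xi=\mathbf 1\{g>0\}$ has law $\pi$. The parameter $\delta>0$ will be small in terms of $\iota$.

**Step 1: The spectrum of the prior.** We claim that, for every $\delta>0$ and $k\ne0$,
$$\mathbb E|\hat\xi_k|^2\lesssim|k|^{-d-1+\delta},\qquad\text{and hence}\qquad\mathbb E\|P_N^\perp\xi\|^2\lesssim N^{-1+\delta}.\tag{A.7}$$
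Let $\varrho$ be the correlation function of $g$. The Gaussian orthant formula gives
$$\mathbb E[\xi(0)\xi(x)]=\frac12-\frac{\arccos\varrho(x)}{2\pi}.$$
The conditional variance bound in the proof of Lemma 11 shows that $|\varrho(x)|<1$ for $x\ne0$. The lowest Fourier modes give $1-\varrho(x)\gtrsim|x|^2$ near zero.

By Poisson summation, the covariance of $g$ is a constant plus the periodisation of a multiple of $|x|^\kappa K_\kappa(\tau|x|)$, where $K_\kappa$ is the modified Bessel function. It is smooth away from zero. Near zero it is the sum of a smooth even function and $|x|^{2\kappa}$ times a smooth function, with an extra factor $\log|x|$ when $\kappa$ is an integer. Since $\kappa\ge1$, every multi-index $\omega$ satisfies
$$|\partial^\omega(1-\varrho)(x)|\lesssim|x|^{2-|\omega|}\log(1/|x|).$$

Near $u=0$, the function $\arccos(1-u)$ is $\sqrt u$ times a smooth function. The chain rule gives $|\partial^\omega\arccos\varrho(x)|\lesssim|x|^{1-\delta-|\omega|}$. Use a smooth dyadic partition around zero, and integrate by parts $d+2$ times on each piece. The piece at distance $2^{-j}$ contributes at most a constant times
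$$2^{-j(d+1-\delta)}\min\{1,(2^j/|k|)^{d+2}\}$$
to the $k$th Fourier coefficient. Summing over $j$ proves (A.7).

**Step 2: Encoding the interface.** Partition the torus into cubes $Q$ of small side $\rho$, with centres $x_Q$. Order them so that consecutive cubes are adjacent. The event
$$\Omega_0=\{L_{\kappa-\delta}+L_{1-\delta}\le\rho^{-\delta}\}$$
fails with probability smaller than any power of $\rho$.

Call $Q$ *active* if $\Omega_0$ holds and $|g(x_Q)|\le\rho^{1-3\delta}$. On $\Omega_0$, the field has constant sign on each inactive cube together with its neighbours.

Give each inactive cube an empty label. The label of an active cube records the sign of $g$ at the next centre. It also records the Taylor polynomial of $g$ at $x_Q$ of degree $\lfloor\kappa-\delta\rfloor$, with coefficients rounded to multiples of $\rho^\kappa$. The code $\mathsf c$ consists of all the labels and the sign at the first centre.

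Each label is non-empty with probability $O(\rho^{1-3\delta})$ and has at most $\rho^{-O(1)}$ values. Subadditivity of Shannon entropy gives
$$\operatorname{Ent}(\mathsf c)\lesssim\rho^{-(d-1)-4\delta}.\tag{A.8}$$

On $\Omega_0$, the code determines the sign at every centre, and approximates $g$ on active cubes within $O(\rho^{\kappa-2\delta})$. It therefore predicts $\xi(x)$ correctly unless $|g(x)|\lesssim\rho^{\kappa-2\delta}$. Consequently,
$$\mathbb E\|\xi-\mathbb E[\xi\mid\mathsf c]\|^2\lesssim\rho^{\kappa-2\delta}.$$

**Step 3: Test functions.** Take $\rho=1/\lceil N^{(1+3\delta)/(\kappa-2\delta)}\rceil$, and define
$$u_{\mathsf c}=P_{N^{1+\iota}}P_N^\perp\,\mathbb E[\xi\mid\mathsf c],\qquad T_N(\xi)=\mathbb E[u_{\mathsf c}\mid\xi].$$
For small $\delta$, Steps 1 and 2 and Jensen's inequality give
$$\mathbb E\|T_N(\xi)-P_N^\perp\xi\|^2\lesssim N^{-1-3\delta}.\tag{A.9}$$

Put $v_{\mathsf c}^2=\int\langle z,u_{\mathsf c}\rangle^2\,\nu(\mathrm dz)$. By stationarity, distinct Fourier coefficients of $\xi$ are orthogonal in $L^2(\mathbb P)$. Jensen's inequality and (A.7) imply
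$$\mathbb Ev_{\mathsf c}^2\le\sum_{|k|>N}\mathbb E|\hat\xi_k|^2\,\mathbb E|\hat z_k|^2\lesssim N^{-1-2r+\delta}\,\mathbb E\|z\|_{H^{r-d/2}}^2 .$$
The last expectation is finite by Fernique's theorem. Stationarity of the noise is not needed.

**Step 4: Arbitrary couplings.** Now let $\xi,\xi',\zeta$ be as in the statement. Draw $\mathsf c$ given $\xi$ from the conditional distribution in Step 2, using independent auxiliary randomness. If $p$ is the original probability mass function of the code, the new law is at most $Mp$.

For each fixed code value $j$, put $G_j=\langle\zeta,u_j\rangle/v_j$, with $G_j=0$ when $v_j=0$. Since $\operatorname{Law}(\zeta)\le M\nu$,
$$\mathbb E\big[p(\mathsf c)e^{G_{\mathsf c}^2/4}\big]\le\sum_jp(j)\,\mathbb Ee^{G_j^2/4}\le\sqrt2M .$$
Jensen's inequality and (A.8) give
$$\mathbb EG_{\mathsf c}^2\le4\log(\sqrt2M)+4M\sum_jp(j)\log\frac1{p(j)}\lesssim\rho^{-(d-1)-4\delta}.$$
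Therefore
$$\mathbb E|\langle\zeta,T_N(\xi)\rangle|\le\mathbb E\,v_{\mathsf c}|G_{\mathsf c}|\lesssim\big(N^{-1-2r+\delta}\rho^{-(d-1)-4\delta}\big)^{1/2}.$$
As $\delta\downarrow0$, the exponent of $N$ tends to $-1-(r-r_*)$. This proves (3.2).

**Step 5: Rigidity.** Every measurable $F:\mathbb T^d\to\{-1,0,1\}$ satisfies
$$\big\|F-\textstyle\int F\big\|^2\lesssim N\|P_N^\perp F\|^2.\tag{A.10}$$
To see this, take a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Let $\widetilde F$ be obtained from $F$ by the Fourier multiplier $\chi(k/N)$. Then $\|\nabla\widetilde F\|_\infty\lesssim N$ and $\|F-\widetilde F\|\le\|P_N^\perp F\|$.

Suppose $|h|\le c/N$ for a sufficiently small $c$. If $F(x+h)\ne F(x)$, then $|F-\widetilde F|\ge\frac13$ at one of these two points. The set of such $x$ thus has measure at most $18\|P_N^\perp F\|^2$. Every translation of the torus is a sum of $O(N)$ such steps. Averaging over translations proves (A.10).

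Finally, take $F=\xi-\xi'$. By (A.7), (A.9) and Cauchy–Schwarz,
$$\mathbb E\|P_N^\perp F\|^2=\mathbb E\langle F,T_N(\xi)-T_N(\xi')\rangle+O(N^{-1-\delta}).$$
Here we used that the test functions have no frequencies $|k|\le N$. Combining this with (A.10) proves (3.3). ∎

## A.6 Proof of Theorem 9

**Step 1: A consequence of Proposition 8.** Suppose $\xi,\xi'$ have laws bounded by $M\pi$, and
$$\xi-\xi'=\int\zeta_u\,\omega(\mathrm du),\tag{A.11}$$
where $\omega$ is a deterministic finite signed measure and the jointly measurable variables $\zeta_u$ have laws bounded by $M\nu$. We claim that $\xi=\xi'$ almost surely.

Choose $\iota<r-r_*$. By (3.2) and Fubini's theorem, the right side of (3.3) tends to zero. Thus $\xi-\xi'$ is almost surely constant in space. Both functions are non-constant indicators, so this constant is zero.

**Step 2: Exact recovery.** First take $\mu=\pi$, and fix $t\in(0,1)$. Let $\xi,\xi'$ be conditionally independent posterior samples given $Y=a(t)\xi+z$. Then $z'=Y-a(t)\xi'$ has law $\nu$, and
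$$\xi-\xi'=(z'-z)/a(t).$$
Step 1 shows that the posterior is a point mass.

Let $\Psi$ be a jointly Borel version of its mean. Such a version is obtained as the limit, where it exists, of the explicit posterior means of $\xi$ given $\Pi_nY$. Then $\Psi(t,a(t)\xi+z)=\xi$ holds $\pi\otimes\nu$-almost surely. It therefore holds $\mu\otimes\nu$-almost surely for every $\mu\le M\pi$. Substitution in (2.1) proves part 1.

**Step 3: Admissible solutions.** Let $Z$ correspond to an admissible solution, and put
$$\psi_t=\Psi(t,Z_t),\qquad z_t=Z_t-a(t)\psi_t .$$
The pair $(\psi_t,z_t)$ has law at most $M'\mu\otimes\nu$, and $m(t,Z_t)=\psi_t$ almost surely for each $t$.

By (3.1), $U=Z-O$ is locally absolutely continuous on $(0,1)$, with $\dot U=-\lambda U+w\psi_t$. Since $U_t=a\psi_t+z_t-O_t$,
$$\frac{\mathrm d}{\mathrm dt}\frac{U_t}{a(t)}=\frac{w(t)}{a(t)^2}(O_t-z_t).$$
For $0<v<t<1$, it follows that
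$$\psi_t-\psi_v=\frac{O_t-z_t}{a(t)}-\frac{O_v-z_v}{a(v)}+\int_v^t\frac{w(u)}{a(u)^2}(O_u-z_u)\,\mathrm du .$$
This has the form (A.11), so $\psi_t=\psi_v$ almost surely.

The common value $\psi$ is measurable at every positive time, and hence at time zero by right-continuity of the filtration. It is therefore independent of $W$. Equation (3.1) becomes $Z_t=O_t+a(t)\psi$, which is (3.4).

Conversely, let $\psi$ be measurable at time zero, with law bounded by a multiple of $\mu$. Step 2 gives $m(t,a(t)\psi+O_t)=\psi$ almost surely for each $t$. Lemma 4 then shows that (3.4) is an admissible solution. In both directions, $X_1=\psi$ because $\gamma(t)O_t\to0$ in probability as $t\uparrow1$.

If an admissible solution were strong, Blumenthal's zero–one law would make $\psi$ deterministic. This is impossible, because its law is dominated by the atomless measure $\pi$. Part 2 follows.

**Step 4: Non-uniqueness.** Fix any version $m$. By Step 2 and Fubini's theorem, for $\mu$-almost every deterministic $\psi$,
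$$m(t,a(t)\psi+O_t)=\psi\qquad\mathrm dt\otimes\mathbb P\text{-almost everywhere}.$$
Along (3.4), the drift therefore agrees with the drift for the point target $\psi$. Lemma 4, applied to that target, shows that (3.4) is a strong solution. Distinct choices of $\psi$ give distinct terminal values, and $\mu$ has no atoms. This proves part 3. ∎

## A.7 Proof of Theorem 10

**Step 1: The case $p<r-r_*$.** Choose $r'\in(r_*,r)$ and $\iota>0$ with $(1+\iota)p<r'-r_*-\iota$. Apply Proposition 8 with exponent $r'$, at frequency $N_0=\lfloor N^{1/(1+\iota)}\rfloor$.

Let $(\xi,z)$ and $(\xi',z')$ be conditionally independent copies given $P_N(N^{-p}\xi+z)$. For $F=\xi-\xi'$, we have $P_NF=N^pP_N(z'-z)$. The test functions have frequencies at most $N$, so
$$\mathbb E\big\|F-\textstyle\int F\big\|^2\lesssim N^pN_0^{-(r'-r_*)+\iota}+o(1)\longrightarrow0 .$$

Being integer-valued, $F$ takes a single value outside a set of measure at most $2\|F-\int F\|^2$. If this value is $1$ or $-1$, then $\int\xi$ or $\int\xi'$ is at least $1-2\|F-\int F\|^2$. Both integrals have a fixed law concentrated on $(0,1)$, so the probability of this event tends to zero. Hence
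$$\operatorname{mmse}_N(N^{-p})=\tfrac12\mathbb E\|F\|^2\to0 .$$

**Step 2: The case $p>r-r_*$.** Choose $r'\in(0,r_*)$ with $r-r'<p$. Let $\tilde z$ be Matérn noise with Cameron–Martin space $H^{r'}$, regarded as an element of $H^{-d}$.

Since $H_C=H^r$, the covariance of $P_Nz$ dominates a constant times $N^{-2(r-r')}$ times that of $P_N\tilde z$. By projecting, rescaling and adding independent noise, we can therefore simulate the observation from
$$\widetilde Y_N=\tilde a_N\xi+\tilde z,\qquad\tilde a_N=cN^{r-r'-p}\to0 .$$
It suffices to prove that $\mathbb E[\xi\mid\widetilde Y_N]\to\mathbb E\xi$ in mean square.

Since $\kappa\ge d-1$, we have $r'<r_*\le1$, so Proposition 5 applies to $\tilde z$. By (A.4), each $\mathcal D_n$ is convex and vanishes at zero. Hence $\mathcal D(s)\le s\mathcal D(1)$ for $s\le1$. By Pinsker's inequality, the law of $\widetilde Y_N$ converges in total variation to that of $\tilde z$, for every target satisfying Hypothesis 2.

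For a unit vector $v\in L^2$, apply this to $\mu$ and to the probability measure $(1+\langle\xi-\mathbb E\xi,v\rangle)\mu\le2\mu$. The $L^1$ distance between the two observation laws equals
$$\mathbb E\big|\langle\mathbb E[\xi\mid\widetilde Y_N]-\mathbb E\xi,v\rangle\big|,$$
so this quantity tends to zero. The random variable inside is bounded by one, and thus also tends to zero in mean square.

Finally, sum over an orthonormal basis of $L^2$. The summands are bounded by the summable sequence $\operatorname{Var}\langle\xi,v\rangle$, so dominated convergence completes the proof. ∎
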